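# Grid-Independent Convergence Rates for Sub-Riemannian Optimal Transport on the Torus

Claude

*Autonomous unpublished manuscript*

***Abstract*— We study finite-difference primal-dual methods for optimal transport of a driftless control system on the torus, whose vector fields are smooth and bracket generating of step $r$. We treat the quadratically regularized $W_1$ problem with square-integrable densities. We also treat the $W_2$ problem with Lipschitz densities, assuming that it has a square-integrable optimal solution. Our main result is a multilevel algorithm that computes the transport cost with error $O(\log N/N)$ in $N$ iterations, on every grid of mesh size $h\le N^{-2r}$. Its set-up and each of its iterations take nearly linear time. For the existing G-prox algorithm, which is preconditioned by the Euclidean Laplacian, we prove the rate $N^{-1/(2r-1)}$ when $h\le N^{-2r/(2r-1)}$. For the $W_1$ problem with fixed step sizes, this exponent is sharp for every system that has step $r$ on an open set. Some restriction on $N$ is necessary: the exact values of the discrete problems can tend to infinity under mesh refinement, even in the plane.**

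## I. INTRODUCTION

The Benamou-Brenier formulation [5] turns optimal transport into a convex problem that can be solved on a grid by the primal-dual method of Chambolle and Pock [9]. Jacobs, Léger, Li and Osher [14] showed that, for Euclidean problems, preconditioning the dual step by the Laplacian gives iteration bounds that do not depend on the grid. This is the G-prox method. Elamvazhuthi, Liu, Li and Osher [11] applied it to control-affine systems, and asserted that the rate remains independent of the grid.

The Euclidean analysis does not justify this assertion, because it uses a dual potential in $H^1$. For a system of step $r$, the natural estimate places the potential only in $H^{1/r}$. It is also unclear whether finite differences preserve controllability.

Convergence of discretized dynamical transport was proved by Lavenant [17] in the Riemannian setting, and with a rate by Ishida and Lavenant [13] in the Euclidean setting. For nonholonomic systems, there are methods based on graphs [10] and on entropic regularization [1]. The sub-Riemannian Monge problem is studied in [12]. We know of no earlier bound on the iteration count, uniform in the grid, for Eulerian methods when $r\ge2$.

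**Contributions:** We consider driftless bracket-generating systems on the torus, and two problems: the regularized $W_1$ problem, and the $W_2$ problem under the integrability assumption (H) below. For both, we construct a preconditioner that gives the rate $\log N/N$ in every step $r$, at nearly linear cost, once $h\le N^{-2r}$ (Theorem IV.5). We also show that G-prox has the rate $N^{-1/(2r-1)}$ once $h\le N^{-2r/(2r-1)}$ (Theorem IV.2). For the $W_1$ problem with fixed step sizes, this is sharp whenever the step is $r$ on an open set (Theorem V.1). For the unicycle, the worst-case rate is therefore exactly $N^{-1/3}$. All errors are measured against the continuous problem. The discrete problems themselves can be infeasible or have unbounded values (Theorems V.2 and V.3).

The preconditioner adapts the additive method of Bramble, Pasciak and Xu [7] to the geometry of the control system. Sherman [24] used multiscale preconditioning for Euclidean transport, and Mirebeau [19] used wide stencils with Riemannian approximations for nonholonomic shortest paths. Early stopping of primal-dual iterations as a form of regularization appears in [20].

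Section II formulates the problems. Section III constructs approximate saddle points, and Section IV analyzes the algorithms. Section V gives the lower bound and the counterexamples.

## II. PROBLEM FORMULATION

Let $g_1,\dots,g_n$ be smooth vector fields on $\mathbb T=\mathbb R^d/\mathbb Z^d$ whose Lie brackets of length at most $r$ span $\mathbb R^d$ at every point. The control system is $\dot x=\sum_i u_ig_i(x)$, and $\mathsf d$ is its sub-Riemannian distance. Let $G$ be the matrix with rows $g_i$, and put $X\phi=G\nabla\phi$. We are given probability densities $\rho_0$ and $\rho_T$.

Unless stated otherwise, $\|\cdot\|$ is the $L^2$ norm. Constants $C,c,N_0$ may depend on the vector fields, on $\epsilon$ and on bounds for the data, but not on the grid or the number of iterations.

### A. The two transport problems

*Problem (S).* Fix $\epsilon>0$ and suppose that $f=\rho_T-\rho_0\in L^2$. With $F(m)=|m|_1+\epsilon|m|_2^2$, the static problem of [11] is

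$$W=\min\Big\{\int F(m)\,dx\ :\ \langle m,X\psi\rangle=\langle f,\psi\rangle\ \text{ for all }\psi\in C^\infty(\mathbb T)\Big\}.$$

Its unique minimizer is denoted by $m^*$. As $\epsilon\to0$, $W$ tends to the Wasserstein-1 distance for the $\ell^1$ norm on controls.

*Problem (D).* Normalize the horizon to $T=1/2$, and let $W$ be the Kantorovich cost between $\rho_0$ and $\rho_T$ for $\mathsf d^2/(2T)$. We assume:

**(H)** The densities are Lipschitz. There is a weak solution $(\rho,m)\in L^2((0,T)\times\mathbb T)$ of $\partial_t\rho+\nabla\cdot(G^{\mathsf T}m)=0$, joining them, with $\iint|m|^2/(2\rho)=W$.

**Remark II.1.** For the periodic unicycle, (H) holds for all Lipschitz densities. This structure is analytic and contact, so its geodesics do not branch and it has the measure contraction property [3]. The displacement interpolant is then bounded, by [8, Theorem 1.1] applied from both ends. Its velocity is bounded as well.

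### B. Discretization

Let $1/h$ be an even integer, and divide $\mathbb T$ into cells $x+[0,h)^d$. A *grid function* is a function that is constant on cells. Let $R$ be the operator of averaging over cells, and let

$$D_k\phi=h^{-1}\big(\phi(\cdot+he_k)-\phi\big),\qquad X_h=G_hD,$$

where $G_h$ equals $G(x)$ on the cell with corner $x$. The discrete Lagrangian is

$$\mathcal L(m,\phi)=\Phi(m)+\langle f,\phi\rangle-\langle m,X_h\phi\rangle ,\tag{II.1}$$

with $\Phi(m)=\int F(m)$ for (S).

For (D), we add time as a coordinate of period one and add $\partial_t$ to the list of vector fields. This does not change $r$. We keep the symbols $\mathbb T,X,D,X_h$ for the enlarged objects, and mark spatial operators with a prime. The primal variable is the pair $(\rho,m)$ on the slab $0\le t<T$, and

$$\Phi=\iint\frac{|m|^2}{2\rho},\qquad\langle f,\phi\rangle=\int\rho_T\,\phi(T,\cdot)-\int\rho_0\,\phi(0,\cdot).$$

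As usual, $\Phi$ is extended to a convex lower semicontinuous functional that is infinite unless $\rho\ge0$. In both problems, $\mathcal N$ denotes the number of cells.

### C. Subelliptic estimates

We use two known facts. The first follows from [23] and [15] for $q=2$, and from [22] for $q=\infty$:

$$\|u(\cdot+\xi)-u\|_{q}\le C|\xi|^{1/r}\|Xu\|_{q},\qquad q\in\{2,\infty\}.\tag{II.2}$$

For $\kappa\in[0,1]$, let $\mathsf d_\kappa$ be the distance defined by the fields $g_i$ and $\kappa\partial_k$, and put $\nabla_\kappa=(X,\kappa\nabla)$. The second fact is that every $\mathsf d_\kappa$-ball $B$ of radius $a$ satisfies

$$|2B|\le C|B|,\qquad\int_B|u-u_B|^2\le Ca^2\int_{\lambda B}|\nabla_\kappa u|^2,\tag{II.3}$$

where $u_B$ is the average of $u$, and $C,\lambda$ do not depend on $\kappa$. These are the theorems of [22], [15]. Their constants depend only on finitely many derivatives of the fields and on a lower bound for the maximal determinant of brackets [6], [21]. Both are uniform in $\kappa$.

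## III. APPROXIMATE SADDLE POINTS

The Lagrangian (II.1) need not have a saddle point. In this section we construct a pair that nearly satisfies the optimality conditions.

Let $\delta$ be small, and assume that

$$h\le\delta^2,\qquad \ell=\delta^{1/r}.$$

Let $S$ be convolution with $k_\delta=\delta^{-\dim\mathbb T}k(\cdot/\delta)$, where $k$ is a smooth even probability density supported in the unit ball. Put $J=RSR$. The operator $D$ commutes with both $R$ and $S$.

**Lemma III.1.** *The following hold in $L^2$ and in $L^\infty$, with $\phi$ a grid function:*

$$\|Su-u\|+\delta\|\nabla Su\|+\delta^2\|\nabla^2Su\|+\|XSu-SXu\|\le C\ell\|Xu\|,\tag{III.1}$$

$$\|Jv-v\|+\delta\|DJv\|+\|X_hJv-RSXv\|\le C\delta\|\nabla v\|,\tag{III.2}$$

$$\|S\phi-\phi\|+\|XS\phi-SX_h\phi\|\le C\delta\|D\phi\|.\tag{III.3}$$

*Proof.* Each expression in (III.1) is an integral of $u(x-\xi)-u(x)$ over $|\xi|\le\delta$, against a kernel bounded by $C\delta^{-\dim\mathbb T}$. For the last one, integrate by parts in

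$$XSu-SXu=\int k_\delta(\xi)\,\big(G(x)-G(x-\xi)\big)\nabla u(x-\xi)\,d\xi.$$

Thus (III.1) follows from (II.2).

For the other two estimates we use

$$\|GSw-S(Gw)\|\le C\delta\|w\|,\qquad\|G_h-G\|_\infty\le Ch.\tag{III.4}$$

The first two terms of (III.2) are bounded directly. For the third, note that $\|Rv-v\|\le Ch\|\nabla v\|$, that $\|DSw\|\le C\|w\|/\delta$, and that $\|DSv-S\nabla v\|\le Ch\|\nabla^2Sv\|$. Hence

$$\|DSRv-S\nabla v\|\le C(h/\delta)\|\nabla v\|\le C\delta\|\nabla v\|.$$

Since $X_hJv=R(G_hDSRv)$, (III.4) gives (III.2).

A grid function satisfies $\|\phi(\cdot+\xi)-\phi\|\le C\delta\|D\phi\|$ for $|\xi|\le\delta$. This bounds $S\phi-\phi$, and it gives $\|\nabla^2S\phi\|\le C\|D\phi\|/\delta$. Therefore $\|\nabla S\phi-SD\phi\|\le C\delta\|D\phi\|$, and (III.4) gives (III.3). □

**Proposition III.2.** *For (S), and for (D) under (H), there are a smooth function $v$ and a primal grid variable $m^\circ$ such that*

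1. *$\|Xv\|+\delta^{1-1/r}\|\nabla v\|+\|m^\circ\|\le C$;*
2. *$\Phi(m^\circ)\le W$ and $\inf_m\mathcal L(m,Jv)\ge W-C\ell$;*
3. *$|\langle f,\phi\rangle-\langle m^\circ,X_h\phi\rangle|\le C\delta\|D\phi\|$ for every grid function $\phi$.*

*For (D), the last norm is taken over the slab. For (S), we also have $\|m^\circ-m^*\|^2\le C\ell$.*

*Proof for (S).* The conjugate $F^*$ has a Lipschitz gradient and quadratic growth. By (II.2), the functional $\langle f,\phi\rangle-\int F^*(X\phi)$ attains its maximum on the completion of the mean-zero smooth functions in the norm $\|X\phi\|$. If $\phi^*$ is a maximizer, then $m^*=\nabla F^*(X\phi^*)$, the maximum equals $W$, and $\|X\phi^*\|+\|m^*\|\le C$.

Put $v=S\phi^*$ and $m^\circ=RSm^*$. Property 1 follows from (III.1), and $\Phi(m^\circ)\le W$ follows from Jensen's inequality. By (III.1) and (III.2),

$$\|Jv-\phi^*\|+\|X_hJv-RS^2X\phi^*\|\le C\ell .$$

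The functional $\int F^*$ is Lipschitz on bounded subsets of $L^2$, and it does not increase under $R$ or $S$. Hence

$$\inf_m\mathcal L(m,Jv)=\langle f,Jv\rangle-\int F^*(X_hJv)\ge W-C\ell.$$

By (III.3), the following equalities hold up to errors $C\delta\|D\phi\|$:

$$\langle m^\circ,X_h\phi\rangle=\langle m^*,SX_h\phi\rangle\approx\langle m^*,XS\phi\rangle=\langle f,S\phi\rangle\approx\langle f,\phi\rangle.$$

This is property 3.

Finally, $X\phi^*\in\partial F(m^*)$. Strong convexity and Jensen's inequality give

$$\epsilon\|Sm^*-m^*\|^2\le\langle m^*,X\phi^*-SX\phi^*\rangle=\langle f,\phi^*-S\phi^*\rangle+\langle m^*,XS\phi^*-SX\phi^*\rangle\le C\ell .$$

Since $\|RSm^*-Sm^*\|\le Ch/\delta$, the last assertion follows.

*Proof for (D).* Kantorovich duality provides a $\mathsf d$-Lipschitz function $\psi$, with a bounded Lipschitz constant $\Lambda$, such that

$$u(t,x)=\min_y\Big\{\psi(y)+\frac{\mathsf d(x,y)^2}{2t}\Big\}$$

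satisfies $\langle f,u\rangle=W$. Put $u=\psi-\Lambda^2t/2$ for $t\le0$. Then $u$ is Lipschitz for $|t-t'|+\mathsf d(x,x')$, and $\partial_tu+\frac12|X'u|^2\le0$ almost everywhere [2, Section 3].

Let $\zeta(t)$ be a smooth cutoff, equal to one on $[-1/8,5/8]$ and supported in $(-1/4,3/4)$. Define the periodic function

$$v=S(\zeta u)-A\ell\,\zeta t,$$

where $A$ is a constant. By Lemma III.1 in $L^\infty$, on the slab,

$$X_hJv=RS^2Xu-A\ell\,(1,0,\dots,0)+O(\ell),$$

and the error term does not depend on $A$. The vector $RS^2Xu$ is bounded and lies in the convex set $\{p_0+\frac12|p'|^2\le0\}$. For $A$ large, $X_hJv$ lies in this set too. Consequently $\inf_m\mathcal L(m,Jv)=\langle f,Jv\rangle\ge W-C\ell$.

Put $m^\circ=RS'(\rho,m)$, with $(\rho,m)$ from (H). Properties 1 and 2 now follow as before.

For property 3, test the continuity equation with the function $\tilde\phi$ that equals $S'\phi$ at the grid times and is linear between them. Then $\partial_t\tilde\phi=S'D_t\phi$. By (III.3) on each time layer,

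$$\|X'\tilde\phi-S'X_h'\phi\|\le C\delta\|D'\phi\|+C(h/\delta)\|D_t\phi\|.$$

Hence $\langle m^\circ,X_h\phi\rangle=\langle f,S'\phi\rangle+O(\delta\|D\phi\|)$.

The functions $S'\rho_0-\rho_0$ and $S'\rho_T-\rho_T$ have mean zero and norm $O(\delta)$. By the discrete Poincaré and trace inequalities, $\phi(0,\cdot)$ and $\phi(T,\cdot)$ are within $C\|D\phi\|$ of constants in $L^2$. Thus $|\langle f,S'\phi-\phi\rangle|\le C\delta\|D\phi\|$. □

## IV. PRIMAL DUAL ALGORITHMS

Let $P$ be a linear map from a Euclidean space of coefficients to grid functions. Put $K=X_hP$ and $b=P^*f$. For (D), $K$ is restricted to the slab. Choose step sizes with $\sigma\tau\|K\|^2\le1$. Starting from zero, the iteration is

$$\begin{cases}m^{k+1}=\operatorname{argmin}_m\ \Phi(m)-\langle m,K\bar c^k\rangle+\frac1{2\tau}\|m-m^k\|^2,\\ c^{k+1}=c^k+\sigma(b-K^*m^{k+1}),\\ \bar c^{k+1}=2c^{k+1}-c^k.\end{cases}\tag{IV.1}$$

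The first update is computed cell by cell. The output is $\bar m=\frac1N\sum_{k=1}^Nm^k$.

### A. An estimate without a saddle point

**Lemma IV.1.** *Suppose that $m^\circ,c^\circ$ and $\gamma>0$ satisfy*

$$\Phi(m^\circ)\le W,\qquad\inf_m\mathcal L(m,Pc^\circ)\ge W-A\gamma,$$

$$\|b-K^*m^\circ\|^2\le\frac{A\gamma}{\sigma N},\qquad\frac{\|m^\circ\|^2}\tau+\frac{\|c^\circ\|^2}\sigma\le AN\gamma.$$

*Then $|\Phi(\bar m)-W|\le C_A\gamma$. For (S), also $\|\bar m-m^\circ\|^2\le C_A\gamma$.*

*Proof.* The energy inequality in the proof of [9, Theorem 1] holds for arbitrary comparison points. For $j\le N$ it gives

$$\sum_{k=1}^{j}\big[\mathcal L(m^k,Pc^\circ)-\mathcal L(m^\circ,Pc^k)\big]+\frac{\|c^\circ-c^j\|^2}{2\sigma}\le\frac{\|m^\circ\|^2}{2\tau}+\frac{\|c^\circ\|^2}{2\sigma}.\tag{IV.2}$$

Let $y=\max_{k\le N}\|c^k\|/\sqrt\sigma$. By hypothesis,

$$\mathcal L(m^k,Pc^\circ)\ge W-A\gamma,\qquad\mathcal L(m^\circ,Pc^k)\le W+y\sqrt{A\gamma/N}.$$

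So (IV.2) yields $y^2\le C_A(N\gamma+y\sqrt{N\gamma})$, and hence $y^2\le C_AN\gamma$. Using (IV.2) again, together with convexity, we obtain

$$W-A\gamma\le\mathcal L(\bar m,Pc^\circ)\le W+C_A\gamma .$$

Summing the second line of (IV.1) gives $b-K^*\bar m=c^N/(\sigma N)$. Therefore

$$|\Phi(\bar m)-\mathcal L(\bar m,Pc^\circ)|=\frac{|\langle c^N,c^\circ\rangle|}{\sigma N}\le C_A\gamma.$$

For (S), the function $\mathcal L(\cdot,Pc^\circ)$ is strongly convex. Both $\bar m$ and $m^\circ$ minimize it up to $C_A\gamma$, which proves the last assertion. □

### B. The Euclidean preconditioner

The G-prox method of [11], [14] is (IV.1) with $P$ an isometry onto the grid functions modulo constants, normed by $\|D\phi\|$. For (S), this means $PP^*=(-\Delta_h)^{-1}$. For (D), the norm is taken over the slab. In both cases $\|K\|$ is bounded independently of $h$.

**Theorem IV.2.** *Consider (S), or (D) under (H). Run G-prox with fixed step sizes $\sigma,\tau$ satisfying $\sigma\tau\|K\|^2\le1$. If $N\ge N_0$ and $h\le N^{-2r/(2r-1)}$, then*

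$$|\Phi(\bar m)-W|\le CN^{-1/(2r-1)}.$$

*For (S), the same bound holds for $\|\bar m-m^*\|^2$. Here $C$ may depend on $\sigma$ and $\tau$.*

*Proof.* Put $\gamma=N^{-1/(2r-1)}$, and apply Proposition III.2 with $\delta=\gamma^r$. Choose $c^\circ$ with $Pc^\circ=Jv$ modulo constants. By (III.2) and property 1, $\|c^\circ\|^2\le C\gamma^{2-2r}=CN\gamma$. By property 3, $\|b-K^*m^\circ\|^2\le C\gamma^{2r}=C\gamma/N$. Lemma IV.1 applies. □

### C. The multilevel preconditioner

The loss in Theorem IV.2 comes from the size of $\|\nabla v\|$. The **idea behind the construction** is to expand $v$ in bump functions adapted to the balls of $\mathsf d_\kappa$, since its coefficients in this expansion are controlled by $\|\nabla_\kappa v\|$. The balls are found by searching a sparse graph. The smoothing operator $J$ removes the oscillations that finite differences cannot resolve.

Fix $N\ge N_0$ and $h\le N^{-2r}$, and set

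$$\delta=N^{-r},\qquad\kappa=N^{1-r},\qquad s=h/\kappa .$$

Note that $s\le\delta/N$ and $s^2\le h$.

Form an undirected graph whose vertices are the cells. Join the cell with corner $x$ to its coordinate neighbors, and to the cells containing

$$x+2^{-p}s\,g_i(x),\qquad 1\le i\le n,\quad 0\le p\le\log_2(1/\kappa).$$

For (D), the field $\partial_t$ is included among the $g_i$. The degrees are $O(\log N)$, because these maps are uniformly bi-Lipschitz. Let $\varrho(x,y)$ be $s$ times the graph distance between the cells of $x$ and $y$.

**Lemma IV.3.** *We have $\mathsf d_\kappa\le C(\varrho+s)$ and $\varrho\le C(\mathsf d_\kappa+s\log N)$.*

*Proof.* A Euclidean displacement of size $O(h)$ has $\mathsf d_\kappa$-length $O(s)$. Each edge agrees, up to $O(h+s^2)=O(h)$, with the flow of some $g_i$ for a time at most $s$. This proves the first inequality.

For the second, take a unit-speed $\mathsf d_\kappa$-geodesic $z$ from $x$ to $y$, with $\dot z=\sum u_ig_i+\kappa w$. Keep it constant after it reaches $y$. Put $U_i(p)=s^{-1}\int_0^{ps}u_i$, and let $x_p$ be the corner of the cell containing

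$$z(ps)-s\sum_i\{U_i(p)\}\,g_i(z(ps)),$$

where braces denote fractional parts. Then

$$x_{p+1}-x_p=s\sum_i\big(\lfloor U_i(p+1)\rfloor-\lfloor U_i(p)\rfloor\big)g_i(x_p)+O(h).$$

The coefficients belong to $\{-1,0,1\}$, so $x_p$ and $x_{p+1}$ are joined by $O(1)$ edges. At the end of the geodesic, the binary expansions of the $\{U_i\}$ remove the remaining offset in $O(\log N)$ edges. □

Since $s\log N=o(\delta)$, a $\varrho$-ball of radius at least $\delta/2$ lies between two concentric $\mathsf d_\kappa$-balls of comparable radii. Hence (II.3) holds for these $\varrho$-balls, with larger constants.

Let $a_0$ be a constant exceeding the $\varrho$-diameter, and put $a_j=2^{-j}a_0$. Let $L$ be the first index with $a_L\le\delta$, so that $L\asymp\log N$. For $0\le j\le L$, choose a maximal $a_j$-separated set of cells $x_{j\alpha}$. Define

$$B_{j\alpha}=\{\varrho(\cdot,x_{j\alpha})<2a_j\},\qquad\chi_{j\alpha}=\frac{(2-\varrho(\cdot,x_{j\alpha})/a_j)_+}{\sum_{\alpha'}(2-\varrho(\cdot,x_{j\alpha'})/a_j)_+}.$$

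At each level, the balls have bounded overlap, as do any fixed dilates of them. The $\chi_{j\alpha}$ form a partition of unity and are $C/a_j$-Lipschitz for $\varrho$. Level zero consists of the constant function $1$.

For $1\le j\le L$ and $B_{j\alpha}\cap B_{j-1,\beta}\ne\emptyset$, put

$$\theta_{j\alpha\beta}=a_j|B_{j\alpha}|^{-1/2}\chi_{j\alpha}\,\chi_{j-1,\beta}.$$

A coefficient vector $c$ consists of a grid function $c_0$ and numbers $c_{j\alpha\beta}$, with $\|c\|^2=\|c_0\|^2+\sum c_{j\alpha\beta}^2$. The preconditioner is

$$Pc=L^{-1/2}J\Big(\delta c_0+\sum_{j,\alpha,\beta}c_{j\alpha\beta}\theta_{j\alpha\beta}\Big).\tag{IV.3}$$

**Lemma IV.4.** *There is a constant $C_0$ such that*

$$\|X_hPc\|\le C_0\|c\|,\qquad\|DPc\|\le C\|c\|/\kappa.$$

*For every smooth $v$, there is $c$ such that $Jv-Pc$ is constant and $\|c\|\le CL\|\nabla_\kappa v\|$.*

*Proof.* Write $\theta=\theta_{j\alpha\beta}$ and $\omega=|B_{j\alpha}|^{-1/2}$. By Lemma IV.3, $|\theta(x)-\theta(y)|\le C_1\omega(\mathsf d_\kappa(x,y)+\delta)$. Define

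$$\tilde\theta(x)=\inf_y\{\theta(y)+C_1\omega\,\mathsf d_\kappa(x,y)\}.$$

Then $0\le\tilde\theta\le\theta\le\tilde\theta+C_1\omega\delta$ and $|\nabla_\kappa\tilde\theta|\le C_1\omega$. Both $\tilde\theta$ and $\theta-\tilde\theta$ vanish outside $B_{j\alpha}$.

Thus $L^{1/2}Pc=J(w+w')$, where

$$w=\sum c_{j\alpha\beta}\tilde\theta_{j\alpha\beta},\qquad w'=\delta c_0+\sum c_{j\alpha\beta}(\theta_{j\alpha\beta}-\tilde\theta_{j\alpha\beta}).$$

Bounded overlap within each level, and the Cauchy-Schwarz inequality across levels, give

$$\|\nabla_\kappa w\|+\delta^{-1}\|w'\|\le CL^{1/2}\|c\|.$$

Since $\delta\le\kappa$, (III.2) gives $\|X_hJw\|+\kappa\|DJw\|\le C\|\nabla_\kappa w\|$. Also $\|DJw'\|\le C\|w'\|/\delta$. This proves the first two bounds.

Now let $v_{j\alpha}$ be the average of $v$ over $B_{j\alpha}$, and put $Q_jv=\sum_\alpha v_{j\alpha}\chi_{j\alpha}$. The function $Q_0v$ is constant, and

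$$Q_jv-Q_{j-1}v=\sum_{\alpha,\beta}(v_{j\alpha}-v_{j-1,\beta})\chi_{j\alpha}\chi_{j-1,\beta}.$$

Two intersecting balls of consecutive levels lie in a common ball of comparable radius and volume. Hence (II.3) and bounded overlap give

$$\sum_{\alpha,\beta}|B_{j\alpha}|\,|v_{j\alpha}-v_{j-1,\beta}|^2\le Ca_j^2\|\nabla_\kappa v\|^2,\qquad\|v-Q_Lv\|\le C\delta\|\nabla_\kappa v\|,$$

where the sum is over intersecting pairs. Take

$$c_{j\alpha\beta}=L^{1/2}a_j^{-1}|B_{j\alpha}|^{1/2}(v_{j\alpha}-v_{j-1,\beta}),\qquad c_0=L^{1/2}\delta^{-1}R(v-Q_Lv).$$

Since $JR=J$, the sum telescopes to $Pc=Jv-Q_0v$. Moreover, $\|c\|^2\le CL^2\|\nabla_\kappa v\|^2$. □

We can now prove the main result.

**Theorem IV.5.** *Consider (S), or (D) under (H). Let $N\ge N_0$ and $h\le N^{-2r}$. Run (IV.1) for $N$ iterations with the preconditioner (IV.3) and the step sizes $\sigma=L$, $\tau=1/(C_0^2L)$. Then*

$$|\Phi(\bar m)-W|\le C\,\frac{\log N}{N}.$$

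*For (S), the same bound holds for $\|\bar m-m^*\|^2$. Given the values of the vector fields and the convolution weights, the preconditioner is assembled in $O(\mathcal N\log^2N)$ operations. Each iteration takes $O(\mathcal N\log\mathcal N)$ operations.*

*Proof.* Apply Proposition III.2 with $\delta=N^{-r}$, so that $\ell=1/N$ and $\kappa=\delta^{1-1/r}$. Property 1 gives $\|\nabla_\kappa v\|\le C$. By Lemma IV.4, $Jv$ equals $Pc^\circ$ modulo constants, with $\|c^\circ\|\le CL$.

Put $\gamma=L/N$. Then

$$\frac{\|m^\circ\|^2}{\tau}+\frac{\|c^\circ\|^2}{\sigma}\le CL=CN\gamma.$$

Property 3 and Lemma IV.4 give

$$\|b-K^*m^\circ\|^2\le C\frac{\delta^2}{\kappa^2}=\frac C{N^2}=\frac{C\gamma}{\sigma N}.$$

Lemma IV.1 now proves the error bounds.

At each level, the separated set and its balls are found greedily by breadth-first search. Bounded overlap implies that each cell is visited $O(1)$ times, so one level costs $O(\mathcal N\log N)$ operations. The functions $\theta_{j\alpha\beta}$ have $O(\mathcal NL)$ nonzero entries in total. On grid functions, $J$ is a convolution, which is applied by the fast Fourier transform. □

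**Remark IV.6.** For (S), the error bounds use only the strong convexity and quadratic growth of $F$. They therefore also apply to $F(m)=\frac12|m|^2$, whose optimality condition is the sub-Laplace equation $X^*X\phi=f$.

## V. EXAMPLES

### A. Sharpness for the Euclidean preconditioner

**Theorem V.1.** *Suppose that the brackets of length less than $r$ fail to span on a nonempty open set. Fix the step sizes of G-prox for (S). For every large $N$, there is a smooth mean-zero $f$ with $|f|\le1$ such that*

$$W\ge cN^{-1/(2r-1)},$$

*while $m^1=\dots=m^N=0$ on all sufficiently fine grids.*

*Proof.* We may shrink the open set so that all layers of brackets have constant rank on it. By the ball-box theorem [4], there are a smaller open set $O$ and a unit vector $e$ such that

$$\mathsf d(x,x+te)\ge c\,t^{1/r}\qquad\text{for }x\in O\text{ and small }t>0.$$

For small $a>0$, let $Z$ be a maximal $a$-separated set for $\mathsf d$, and put $w=\mathsf d(\cdot,Z)$. Let $u=Sw$, with $\delta=c_1a^r$ and $c_1$ small. By (III.1),

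$$\|u-w\|_\infty\le a/16,\qquad\|Xu\|_\infty\le2,\qquad\|\nabla^2u\|_\infty\le Ca^{1-2r}.$$

The set $E=O\cap\{w<a/8\}$ has measure at least $c$, by the doubling property.

Let $x\in E$, and let $z\in Z$ be its nearest point. For some $t\le Ca^r$, the distance $\mathsf d(z,x+te)$ equals $a/2$. At that point $w=a/2$, because $Z$ is $a$-separated. Hence

$$\int_0^{Ca^r}|\partial_eu(x+te)|\,dt\ge a/4.$$

Integrating over $E$ gives $\|\nabla u\|\ge ca^{1-r}$.

Put $f=-\eta\Delta u$, where $\eta=c_2a^{2r-1}$ and $c_2$ is small enough that $|f|\le1$. Every feasible flux satisfies $\langle f,u\rangle=\langle m,Xu\rangle\le2\int|m|_1$. Thus

$$W\ge\tfrac12\eta\|\nabla u\|^2\ge ca .$$

Now choose $a$ so that $3\sigma N\eta=1$, and let $\phi_h=(-\Delta_h)^{-1}Rf$. Since $f$ is smooth, its Fourier series shows that $X_h\phi_h\to\eta Xu$ uniformly as $h\to0$. So $\sigma N\|X_h\phi_h\|_\infty\le1$ on all fine grids.

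While the primal iterates vanish, $P\bar c^k=(k+1)\sigma\phi_h$ for $k\ge1$. The next primal iterate vanishes whenever $\|X_hP\bar c^k\|_\infty\le1$. By induction, $m^k=0$ for all $k\le N$. □

### B. A planar system with unbounded discrete values

**Theorem V.2.** *For every integer $p\ge0$, there are an analytic bracket-generating system on the two-dimensional torus and positive $C^p$ densities with the following property. For $h=2^{-q}$ and $q\ge2$, the discrete problem (S) is feasible, but its value is at least $c/h$.*

*Proof.* Let $k=2p+7$, and take

$$g_1=\partial_2-\tfrac14\sin(2\pi x_2)\,\partial_1,\qquad g_2=\sin^k(2\pi x_2)\,\partial_1 .$$

This system is bracket generating of step $k+1$.

If $X_h\phi=0$, then $D_1\phi=0$ on the rows where the sine is nonzero. The first equation then gives $D_2\phi=0$ on all rows. So $\phi$ is constant, and the discrete problem is feasible.

For $|j|\le1/(4h)$, define $\omega_j$ by

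$$\omega_0=1,\qquad\omega_{j+1}=\big(1-\tfrac12\sin(2\pi jh)\big)\omega_j.$$

Put $\omega_j=0$ on the other rows. We have $0\le\omega_j\le Ce^{-chj^2}$, and $\omega_j\ge c$ for $|j|\le h^{-1/2}$ when $h$ is small.

Let $\phi(ih,jh)=(-1)^i\omega_j$. The first component of $X_h\phi$ vanishes, except for exponentially small values at the cutoff. The second component is at most $Ch^{-1}|jh|^ke^{-chj^2}$. Hence $\|X_h\phi\|_\infty\le Ch^{k/2-1}$.

Take the densities $1\pm f/2$, where

$$f=\sum_{l\ge1}2^{-l(p+1)}\sin(2^l\pi x_1)\in C^p.$$

Only the term $l=q$ pairs nontrivially with $\phi$, and it gives $\langle f,\phi\rangle\ge ch^{p+3/2}$. Every discrete feasible flux therefore satisfies

$$\int|m|_1\ge\frac{\langle f,\phi\rangle}{\|X_h\phi\|_\infty}\ge ch^{p+5/2-k/2}=\frac ch.\qquad\square$$

On a fixed grid, G-prox with $\sigma\tau\|K\|^2<1$ converges to the discrete minimizer [9]. In this example, its output first approaches $W$, by Theorem IV.2, and then tends to a value of at least $c/h$. The mechanism resembles Kohn's loss of derivatives for complex vector fields [16], since forward differences have complex symbols.

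### C. A step-two system that loses controllability

**Theorem V.3.** *There are an analytic system of step two on the six-dimensional torus and smooth positive densities for which both discrete problems are infeasible whenever $4$ divides $1/h$.*

*Proof.* Use coordinates $(x,y_1,y_2,y_3,z,w)$. Put $Y=y_1+y_2+y_3$ and $(\vartheta_1,\vartheta_2,\vartheta_3)=(0,\frac14,\frac12)$. Let $V:\mathbb C\to\operatorname{span}\{\partial_z,\partial_w\}$ be the real-linear isomorphism with $V(-2)=\partial_z$ and $V(\mathrm i-1)=\partial_w$. Define

$$g_j=\partial_{y_j}-V\big(e^{2\pi\mathrm i(x+\vartheta_j)}-1\big)\quad(j=1,2,3),\qquad g_4=\partial_x-V\big(e^{2\pi\mathrm iY}-1\big).$$

Then

$$[g_4,g_j]=2\pi V\big(\mathrm i(e^{2\pi\mathrm iY}-e^{2\pi\mathrm i(x+\vartheta_j)})\big).$$

The three points $e^{2\pi\mathrm i(x+\vartheta_j)}$ are not collinear. Hence these brackets span the range of $V$, and the step is two.

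Consider the grid function with corner values

$$\phi_h=\exp\Big(\frac{2\pi\mathrm i}{h}\Big[xY+\sum_j\vartheta_jy_j+\frac z2+\frac w4\Big]\Big).$$

It is periodic and nonconstant. The ratios $hD\phi_h/\phi_h$ in the directions $x,y_j,z,w$ are respectively

$$e^{2\pi\mathrm iY}-1,\qquad e^{2\pi\mathrm i(x+\vartheta_j)}-1,\qquad-2,\qquad\mathrm i-1.$$

Thus $X_h\phi_h=0$, and either discrete constraint forces $\langle\rho_T-\rho_0,\phi_h\rangle=0$.

For each $h$, this condition defines a proper closed subspace of the mean-zero smooth functions. By Baire's theorem, some smooth $f$ avoids all these subspaces. After scaling $f$, take the densities $1\pm f/2$. □

## VI. CONCLUSION

For driftless bracket-generating systems on the torus, the multilevel algorithm has error $O(\log N/N)$ on every grid with $h\le N^{-2r}$, at nearly linear cost per iteration. The step of the system determines how fine the grid must be, but it does not affect the exponent of $N$. With the Euclidean preconditioner, the exponent is $1/(2r-1)$.

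These results do not cover systems with drift or domains with boundary. For $W_2$ they require (H). For $W_1$ the constants depend on the regularization parameter $\epsilon$, which is also used in [11] and [18]. Removing these restrictions is a natural direction for future work.
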